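\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CNOT}{\mathrm{CNOT}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Learning Parametric Quantum Circuits:\\ A Short Proof without Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Ye and Deng showed that one variational circuit with $O(n^{c+1})$ gates exactly represents every $n$-qubit circuit of at most $n^c$ local gates, and that empirical risk minimization learns it from $\tilde O(n^{c+1})$ samples. Here we give a short, self-contained proof of both statements. The learning bound follows from an exact expansion of the loss in powers of the fidelity, together with two elementary counts. It needs no finite net, no perturbation estimate for circuits and no union bound. It yields the sample complexity $O(\epsilon^{-2}(n^{c+1}\ln n+\ln\frac1\delta))$, which is the original bound with its $\ln\frac1\epsilon$ removed. The representation theorem follows from a single induction, without appeal to a gate-synthesis theorem.
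\end{abstract}

\section{Introduction}

Many models in quantum machine learning are circuits whose rotation angles are fitted to data. Such a model is useful when it can express the target and when a good fit to a modest training set predicts a good fit to new inputs. Valiant's probably approximately correct (PAC) model \cite{valiant} makes the second requirement precise.

In 2021, Cai, Ye and Deng \cite{cai} constructed a variational circuit that meets both requirements for all targets with at most $n^c$ local gates. To bound its sample complexity, they round the angles to a grid, control the resulting error, and apply the learning bound for finite classes. Finite nets are also the basis of related work. Du \textit{et al}.\ \cite{du} estimate covering numbers of variational circuits. Caro \textit{et al}.\ \cite{caro} combine covering numbers with chaining to obtain a generalization error $O(\sqrt{d\ln d/m})$ for $d$ trainable gates and $m$ samples. Zhao \textit{et al}.\ \cite{zhao} learn circuits from queries by selecting a hypothesis from a net. Recent treatments \cite{ohno,kerenidis} again cover the parameter space. The grid argument remains the simplest earlier proof of the bound of Ref.~\cite{cai} that we know.

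In this paper, we prove both theorems of Ref.~\cite{cai}, for the same circuit, loss and learning rule, by a different route. For learnability, we use the fact that the fidelity is a trigonometric polynomial in the angles. The maximum of such a polynomial is controlled by an average, and an average commutes with the expectation over the data. It is therefore enough to study one fixed setting of the angles, and no circuit is ever approximated by another. For representation, we use the fact that all nonidentity Pauli strings on a given set of qubits have the same spectrum. Apart from basic calculus, linear algebra and probability, everything we need is proved below.

\section{Results}

\subsection{Notation and setting}

Fix constants $b$ and $c$, and let $n\ge2$. We read $n^c$ as a positive integer, rounding down if necessary. The concept class $\cC$ consists of the $n$-qubit circuits with at most $n^c$ unitary gates, each acting on at most $b$ qubits. States and circuits that differ by a global phase are identified.

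An example is a pair $(x,y)$ of pure $n$-qubit states. The training set $S=((x_i,y_i))_{i=1}^m$ is drawn independently from an arbitrary distribution $P$ on such pairs. In particular, $y$ need not be a function of $x$. Following Ref.~\cite{cai}, we ask two things of a hypothesis space $\cF$:
\begin{itemize}
\item \textbf{R1}: $\cF$ contains every circuit in $\cC$.
\item \textbf{R2}: $\cF$ is PAC learnable by empirical risk minimization.
\end{itemize}

\subsection{Universality of the variational circuit}

We recall the circuit of Ref.~\cite{cai}. Let $X,Y,Z$ be the Pauli matrices, $H$ the Hadamard gate and $R_x(t)=e^{-\ii tX/2}$. Define the blocks
\[
L=HR_x(\alpha)HR_x(\beta)HR_x(\gamma)H,\qquad
B_j=\CNOT_{1j}\,(L\otimes L)\,\CNOT_{1j}\,(L\otimes L).
\]
Here $B_j$ acts on qubits $1$ and $j$, with qubit $1$ as the control, and every occurrence of $L$ has its own three angles. A \emph{layer} is the product $B_nB_{n-1}\cdots B_2$. The circuit $F(\theta)$ is a product of $Mn^c$ independently parametrized layers, where $M$ is a constant positive integer. It has $O(n^{c+1})$ gates and
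\[
d=12(n-1)Mn^c
\]
angles. Adding $2\pi$ to an angle only changes a sign, so $\theta$ ranges over the torus $(\mathbb R/2\pi\mathbb Z)^d$. The hypothesis space $\cF$ is the set of all $F(\theta)$.

\begin{theorem}\label{thm:rep}
If $M$ is at least a constant depending only on $b$, then every $C\in\cC$ equals $F(\theta)$, up to a global phase, for some $\theta$.
\end{theorem}

\begin{proof}
The idea is to add one qubit at a time. Full control of the earlier qubits turns a single coupling to the new qubit into every Pauli rotation, and these rotations give every unitary.

Let the \emph{cost} of a unitary be the least number of layers that represent it. Cost is subadditive under products. Single-qubit gates and the gates $e^{\ii tZ_1Z_j}$ cost at most one, as can be read off from $B_j$ (Proposition~\ref{prop:layer} in Appendix~\ref{app:layer}). We show by induction that a unitary on $r$ qubits, one of which is qubit $1$, costs at most a constant $M_r$ depending only on $r$. We may take $M_1=1$.

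For $r\ge2$, write the set of qubits as $A\cup\{j\}$, with $1\in A$ and $|A|=r-1$. Consider a Pauli string $Q=Q_A\otimes Q_j\in\{I,X,Y,Z\}^{\otimes r}$. If either factor is the identity, then $e^{\ii tQ}$ costs at most $M_{r-1}$. Otherwise each factor has the eigenvalues $\pm1$ with equal multiplicities. There are then unitaries $V$ on $A$ and $W$ on qubit $j$ with $Q_A=VZ_1V^\dagger$ and $Q_j=WZ_jW^\dagger$, so that
\[
e^{\ii tQ}=(V\otimes W)\,e^{\ii tZ_1Z_j}\,(V\otimes W)^\dagger .
\]
In both cases $e^{\ii tQ}$ costs at most $2M_{r-1}+3$.

Order the $4^r$ strings and consider the map $(t_Q)_Q\mapsto\prod_Qe^{\ii t_QQ}$ from $\mathbb R^{4^r}$ to $U(2^r)$. Its partial derivatives at $0$ are the matrices $\ii Q$, which form a basis of the anti-Hermitian matrices. By the inverse function theorem, its image contains a neighborhood of $I$. Hence there is an integer $N_r$ such that the image contains $e^{\ii G/N_r}$ for all Hermitian $G$ of operator norm at most $\pi$. Every unitary is $(e^{\ii G/N_r})^{N_r}$ for some such $G$, so we may take $M_r=N_r4^r(2M_{r-1}+3)$.

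With qubit $1$ adjoined, each gate of $C$ acts on at most $b+1$ qubits. Thus $C$ costs at most $M_{b+1}n^c$. Any $M\ge M_{b+1}$ works, since unused layers can be set to the identity.
\end{proof}

\subsection{PAC learnability of the hypothesis space}

The loss is the trace distance $\cL(y,y')=\frac12\big\||y\rangle\langle y|-|y'\rangle\langle y'|\big\|_1$. The empirical risk and the risk are
\[
\hat R(\theta)=\frac1m\sum_{i=1}^m\cL(y_i,F(\theta)x_i),\qquad
R(\theta)=\E_{(x,y)\sim P}\,\cL(y,F(\theta)x).
\]
Both are continuous on the torus. Let $\hat\theta$ be any minimizer of $\hat R$, and let $\theta^*$ be any minimizer of $R$.

\begin{definition}[PAC learnability]
The space $\cF$ is PAC learnable with sample complexity $\nu$ if, for every $P$, all $\epsilon,\delta\in(0,1)$ and every $m\ge\nu(\epsilon,\delta)$, the inequality $R(\hat\theta)\le R(\theta^*)+\epsilon$ holds with probability at least $1-\delta$ over $S$.
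\end{definition}

Ref.~\cite{cai} obtains $\nu=O(\epsilon^{-2}(n^{c+1}\ln\frac n\epsilon+\ln\frac1\delta))$. The next theorem implies that bound.

\begin{theorem}\label{thm:pac}
Let $q=\lceil d\ln(3d)+\ln\frac1\delta\rceil$. The space $\cF$ is PAC learnable with sample complexity
\[
\nu(\epsilon,\delta)=\left\lceil\frac{2500\,q}{\epsilon^2}\right\rceil
=O\!\left(\frac1{\epsilon^2}\Big(n^{c+1}\ln n+\ln\frac1\delta\Big)\right).
\]
\end{theorem}

\begin{proof}
The idea is to write $R-\hat R$ as a series of trigonometric polynomials. We bound each of them by counting first its frequencies and then the terms in its $2q$-th moment. A trigonometric polynomial has \emph{degree at most $k$} if it is a linear combination of the functions $e^{\ii\omega\cdot\theta}$ with $\omega\in\{-k,\dots,k\}^d$.

Each angle $\theta_j$ occurs in one gate, whose entries are linear combinations of $e^{\pm\ii\theta_j/2}$. So the fidelity $g_i(\theta)=|\langle y_i|F(\theta)|x_i\rangle|^2\in[0,1]$ has degree at most $1$. The loss on the $i$-th example is given by the binomial series $\sqrt{1-g_i}=1-\sum_{k\ge1}a_kg_i^k$, where $0<a_k\le\frac12k^{-3/2}$ (Proposition~\ref{prop:loss} in Appendix~\ref{app:loss}). Averaging term by term gives
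\begin{equation}\label{eq:series}
R-\hat R=\sum_{k\ge1}a_k\Delta_k,\qquad
\Delta_k=\frac1m\sum_{i=1}^m\big(g_i^k-\E g_i^k\big),
\end{equation}
and $\Delta_k$ is a real trigonometric polynomial of degree at most $k$.

\emph{Counting frequencies.} The polynomial $\Delta_k^q$ has at most $(2kq+1)^d\le(3kq)^d$ nonzero Fourier coefficients $c_\omega$. By Cauchy--Schwarz and Parseval,
\begin{equation}\label{eq:freq}
\max_\theta\Delta_k^{2q}\le\Big(\sum_\omega|c_\omega|\Big)^2\le(3kq)^d\int\Delta_k^{2q}\,\mathrm d\theta,
\end{equation}
where $\mathrm d\theta$ is the uniform probability measure on the torus.

\emph{Counting terms.} For fixed $\theta$, the number $\Delta_k(\theta)$ is the average of $m\ge q$ independent variables $\xi_i\in[-1,1]$ of mean zero. Expand its $2q$-th power. A term $\xi_{i_1}\cdots\xi_{i_{2q}}$ has mean zero if some index occurs exactly once. Every other term takes all its indices from some set of size $q$, so there are at most $\binom mq q^{2q}$ such terms. Since $\binom mq\le(em/q)^q$,
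\begin{equation}\label{eq:terms}
\E\,\Delta_k(\theta)^{2q}\le\binom mq\Big(\frac qm\Big)^{2q}\le\Big(\frac{eq}m\Big)^q .
\end{equation}

Write $\|\xi\|_{2q}=(\E|\xi|^{2q})^{1/(2q)}$. Taking the expectation of \eqref{eq:freq} and inserting \eqref{eq:terms}, we get
\[
\big\|\max_\theta|\Delta_k|\big\|_{2q}\le(3kq)^{d/(2q)}\sqrt{eq/m}\le e\,k^{1/4}\sqrt{eq/m}.
\]
The last step uses $q\ge d\ln(3d)$, which gives both $q\ge2d$ and $3q=3d\cdot(q/d)\le e^{2q/d}$. Put $D=\max_\theta|R-\hat R|$. By \eqref{eq:series}, the triangle inequality and $\sum_{k\ge1}k^{-5/4}\le5$,
\[
\|D\|_{2q}\le\tfrac12e^{3/2}\sqrt{q/m}\sum_{k\ge1}k^{-5/4}\le12\sqrt{q/m}\le\frac\epsilon4 .
\]
Markov's inequality now gives $\mathbb P(D>\epsilon/2)\le4^{-q}\le\delta$. When $D\le\epsilon/2$,
\begin{equation}\label{eq:erm}
R(\hat\theta)\le\hat R(\hat\theta)+\frac\epsilon2\le\hat R(\theta^*)+\frac\epsilon2\le R(\theta^*)+\epsilon,
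\end{equation}
as required.
\end{proof}

The two consequences drawn in Ref.~\cite{cai} follow at once. If $y=Cx$ for some $C\in\cC$, then $R(\theta^*)=0$ by Theorem~\ref{thm:rep}, so $R(\hat\theta)\le\epsilon$ with probability at least $1-\delta$. Moreover, \eqref{eq:erm} remains valid when both minimizers are taken over the compact subset $\cC\subseteq\cF$. Hence $\cC$ itself is PAC learnable with the same sample complexity.

We now compare these proofs with the earlier ones. First, the grid argument has to pass from the circuit to a finite class and back. In Ref.~\cite{cai} this takes an error bound for one rotation, its propagation through a product of gates, a conversion to trace distance, and a transfer to both risks (Propositions 3--5 there). It also takes a grid adapted to $\epsilon$ and a quoted bound for finite classes (Lemma 2 there), which rests on Hoeffding's inequality and a union bound. The identity \eqref{eq:series} and the counts \eqref{eq:freq} and \eqref{eq:terms} replace all of these steps. Second, the $\ln\frac1\epsilon$ of Ref.~\cite{cai} comes from the mesh of the grid, so it never appears here. The resulting rate is the one that Caro \textit{et al}.\ \cite{caro} obtain by chaining for losses linear in the output density matrix. Our contribution is the short derivation, rather than the rate. Third, Ref.~\cite{cai} deduces Theorem~\ref{thm:rep} from the exact universality of CNOT and single-qubit gates \cite{barenco,nielsen}, whose proof uses two-level unitaries, Gray codes and multiply controlled gates. Further identities then route each CNOT through qubit $1$ and build one CNOT from blocks that contain two. Our induction works directly with the gates that a block provides and needs none of these constructions.

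The individual tools are classical. Inequality \eqref{eq:freq} is a case of Nikol'skii's inequality \cite{nikolskii}; Barvinok \cite[Corollary 1.4]{barvinok} gives the same argument on compact groups. The count \eqref{eq:terms} is the familiar one behind Khintchine-type inequalities, and the resulting bound on $\max|\Delta_k|$ is of Kahane--Salem--Zygmund type \cite{kahane}. The trigonometric dependence of a circuit on its angles is widely used in optimization \cite{nakanishi}. Fourier expansions also give generalization bounds in Ref.~\cite{encoding}, where the expansion is in the encoded data instead of the trainable angles. In Theorem~\ref{thm:rep}, generating many couplings by conjugating one is a standard device \cite{dodd}, as is recursion on the number of qubits \cite{shende}. The passage from a neighborhood of the identity to exact universality appears in Ref.~\cite{brylinski} and, with the inverse function theorem, in Ref.~\cite{harrow}.

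\section{Discussion}

The proof of Theorem~\ref{thm:pac} does not use the layout of $F$. It applies unchanged to any circuit of $d\ge3$ independently parametrized Pauli rotations interleaved with fixed unitaries. It does use the power series of the loss, whereas the grid argument applies to any bounded Lipschitz loss.

We have not optimized constants. The numerical factor in Theorem~\ref{thm:pac} is larger than the one in the grid argument, and explicit gate synthesis gives a better dependence of $M$ on $b$ than our induction. Neither point affects the theorems of Ref.~\cite{cai}, in which $b$ is fixed and $M$ is a sufficiently large constant. As in that work, the results concern the number of examples and say nothing about the time needed to minimize the empirical risk.

In summary, the universality of the Cai--Ye--Deng circuit follows from one induction over qubits, and its PAC learnability follows from the binomial series and two counts.

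\appendix

\section{The gates of one layer}\label{app:layer}

The two appendices verify, for completeness, the standard formulas used above.

\begin{proposition}\label{prop:layer}
Up to a global phase, one layer can represent the identity, any single-qubit gate, or any gate $e^{\ii tZ_1Z_j}$ with $2\le j\le n$.
\end{proposition}

\begin{proof}
Since $HXH=Z$, we have $L=e^{-\ii\alpha Z/2}e^{-\ii\beta X/2}e^{-\ii\gamma Z/2}$. Its first column $\big(e^{-\ii(\alpha+\gamma)/2}\cos\frac\beta2,\,-\ii e^{\ii(\alpha-\gamma)/2}\sin\frac\beta2\big)$ is an arbitrary unit vector, so $L$ is an arbitrary element of $SU(2)$. When every $L$ is the identity, the CNOT gates cancel in pairs. Changing one $L$ in the rightmost factor of a block then gives any single-qubit gate. Changing instead the $L$ on qubit $j$ between the two CNOT gates gives $\CNOT_{1j}\,e^{\ii tZ_j}\,\CNOT_{1j}=e^{\ii tZ_1Z_j}$.
\end{proof}

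\section{The series for the loss}\label{app:loss}

\begin{proposition}\label{prop:loss}
There are constants $0<a_k\le\frac12k^{-3/2}$ such that, for all pure states $y,y'$ with fidelity $u=|\langle y|y'\rangle|^2$,
\[
\cL(y,y')=\sqrt{1-u}=1-\sum_{k\ge1}a_ku^k .
\]
The series converges uniformly for $u\in[0,1]$.
\end{proposition}

\begin{proof}
The matrix $|y\rangle\langle y|-|y'\rangle\langle y'|$ is Hermitian, traceless and of rank at most two. Its eigenvalues are therefore $\pm\cL(y,y')$ and zeros, and the trace of its square gives $2\cL(y,y')^2=2-2u$.

In the binomial series, $a_1=\frac12$, and for $k\ge2$ Bernoulli's inequality gives $0<a_k/a_{k-1}=1-\frac3{2k}\le(1-\frac1k)^{3/2}$. Multiplying these ratios yields $0<a_k\le\frac12k^{-3/2}$. This bound gives uniform convergence, and the identity extends to $u=1$ by continuity.
\end{proof}

\end{document}
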